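# A Counting Proof for the Incremental Formulation of Unions of Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

The incremental formulation is a classical Mixed Integer Programming model for piecewise linear functions. Yıldız and Vielma extended it to finite unions of polyhedra given by points and a common set of rays. They proved that the extension is valid and locally ideal by transforming it into another disjunctive formulation. In this note, we give a short, self-contained proof of both properties. We sort the inequalities into one block per polyhedron and add up each block. Validity then follows from a telescoping sum. Local idealness follows because, without its redundant bounds, the LP relaxation has only one more constraint than it has variables.

*Keywords:* Mixed Integer Programming, Disjunctive Programming, Incremental Formulation, Locally Ideal Formulations

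## 1. Introduction

A classical way to model a piecewise linear function in Mixed Integer Programming (MIP) is to fill its segments one after another [1, 2]. For example, a point $x$ lies on the polygonal path through $a_0,\ldots,a_n\in\mathbb{R}^d$ exactly when there are $\delta\in\mathbb{R}^n$ and $u\in\{0,1\}^{n-1}$ with

$$x=a_0+\sum_{i=1}^n\delta_i(a_i-a_{i-1}),\qquad 1\ge\delta_1\ge u_1\ge\delta_2\ge\cdots\ge u_{n-1}\ge\delta_n\ge0. \tag{1}$$

This *incremental formulation* is *locally ideal*, meaning that $u$ is binary at every extreme point of its LP relaxation [3]. Wilson [4] extended it to functions of several variables, under a condition on the ordering of the pieces. Yıldız and Vielma [5] removed that condition and obtained a valid and locally ideal formulation for finite unions of polyhedra with identical recession cones.

Earlier work offers three ways of showing that an incremental formulation is locally ideal. The first is total unimodularity, which Padberg [3] applied to (1). The second is a geometric construction of convex combinations of feasible points, which Bärmann and Schneider [6] carried out for a variant of (1) with an indicator variable. The third is the reduction in [5], which is the only proof of the general result that we know of. It combines a formulation of Jeroslow and Lowe [7] with an encoding of the alternatives, maps the resulting system bijectively onto the incremental one, and transfers validity and local idealness through this map.

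In Section 2, we prove the result of [5] in full, directly in the original variables. The only outside fact we use is that an extreme point of a polyhedron in $\mathbb{R}^p$ satisfies at least $p$ of the defining constraints with equality. (Otherwise, some nonzero vector is orthogonal to the normals of all tight constraints, and the point can be moved slightly along it in both directions.) Section 3 explains what the proof shares with earlier arguments and what it avoids. Throughout, $[m]$ stands for $\{1,\ldots,m\}$, so that $[0]$ is empty.

## 2. Validity and Local Idealness

Claim 1 below is Proposition 3.3 of [5], and Claim 2 is the local idealness result that follows it there. We list at least two points for each polyhedron so that every variable in (2b) is defined. This does not restrict the polyhedra, because points may be repeated. Lists with a single point are also covered after the proof.

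**Proposition 2.1** ([5])**.** *For each $i\in[n]$, let $P_i:=\operatorname{conv}\{v_i^j\}_{j=0}^{V_i-1}+\operatorname{cone}\{r^k\}_{k=0}^{R-1}\subseteq\mathbb{R}^d$, where $V_i\ge2$ and the rays $r^k$ do not depend on $i$. Consider the system*

$$x=v_1^0+\sum_{i=1}^{n-1}u_i\left(v_{i+1}^0-v_i^{V_i-1}\right)+\sum_{i=1}^{n}\sum_{j=1}^{V_i-1}\delta_i^j\left(v_i^j-v_i^0\right)+\sum_{k=0}^{R-1}\mu^kr^k, \tag{2a}$$

$$u_i\le\delta_i^{V_i-1},\quad\forall\,i\in[n-1], \tag{2b}$$

$$\sum_{j=1}^{V_{i+1}-1}\delta_{i+1}^j\le u_i,\quad\forall\,i\in[n-1], \tag{2c}$$

$$\sum_{j=1}^{V_1-1}\delta_1^j\le1, \tag{2d}$$

$$\mu\ge0,\qquad\delta_i\ge0,\ \forall\,i\in[n],\qquad u\in\{0,1\}^{n-1}, \tag{2e}$$

*and let $Q$ be its LP relaxation, in which $u\in[0,1]^{n-1}$.*

1. *A point $x$ extends to a solution of (2) if and only if $x\in\bigcup_{i=1}^nP_i$.*
2. *Every extreme point of $Q$ has $u\in\{0,1\}^{n-1}$.*

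*Proof.* Set $u_0:=1$ and $u_n:=0$. For $i\in[n]$, let *block $i$* consist of the following $V_i$ inequalities from (2):

$$0\le\delta_i^j,\ \forall\,j\in[V_i-2],\qquad u_i\le\delta_i^{V_i-1},\qquad\sum_{j=1}^{V_i-1}\delta_i^j\le u_{i-1}.$$

When we add them up, the $\delta$ variables cancel and leave $u_i\le u_{i-1}$. Hence, at any point that satisfies the blocks, we have $1=u_0\ge u_1\ge\cdots\ge u_n=0$ and

$$u_i=u_{i-1}\iff\text{every inequality in block } i \text{ is tight}. \tag{3}$$

In particular, the blocks imply the remaining bounds $0\le u_i\le1$ and $\delta_i^{V_i-1}\ge0$. Thus, $Q$ is described by (2a), $\mu\ge0$ and the $n$ blocks.

For Claim 1, note that a nonincreasing binary $u$ has an index $l\in[n]$ with $u_i=1$ for $i<l$ and $u_i=0$ for $i\ge l$. Fix any $l$ and the corresponding $u$. By (3), a block $i\ne l$ holds if and only if $\delta_i=(0,\ldots,0,u_i)$. Block $l$ says that $\delta_l\ge0$ and $\sum_j\delta_l^j\le1$. In (2a), each $i>l$ therefore contributes nothing, while each $i<l$ contributes

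$$\left(v_{i+1}^0-v_i^{V_i-1}\right)+\left(v_i^{V_i-1}-v_i^0\right)=v_{i+1}^0-v_i^0.$$

These terms telescope, and (2a) becomes

$$x=v_l^0+\sum_{j=1}^{V_l-1}\delta_l^j\left(v_l^j-v_l^0\right)+\sum_{k=0}^{R-1}\mu^kr^k.$$

As $\delta_l$ and $\mu$ range over their feasible values, $x$ ranges over exactly $P_l$. Claim 1 follows.

For Claim 2, let $N:=\sum_{i=1}^nV_i$. Our description of $Q$ has $d+R+N$ constraints, and the variables $(x,\mu,u,\delta)$ number

$$d+R+(n-1)+(N-n)=d+R+N-1.$$

So at most one constraint fails to be tight at an extreme point. By (3), the sequence $u_0,\ldots,u_n$ then changes value at most once. It starts at $1$ and ends at $0$, so it is binary. $\square$

Claim 2 is not vacuous. The polyhedron $Q$ is nonempty and contains no line, because $(u,\delta)$ is bounded, $\mu$ is nonnegative and $x$ is determined by the other variables. It therefore has extreme points.

The proof also covers a list with $V_i=1$. In that case, $\delta_i$ is empty and (2b) must be given a meaning. The change of variables in [5] gives $\delta_i^0=u_{i-1}$, so that (2b) reads $u_i\le u_{i-1}$. We take this single inequality as block $i$. The block again has $V_i$ inequalities, (3) is immediate, and the inequality $0\le u_{i-1}$ left by the empty sum in (2c) or (2d) is one of the implied bounds. The telescoping sum and the count are unchanged.

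## 3. Relation to Earlier Proofs

The ingredients of the proof are classical. The telescoping sum is the filling argument behind the models in [1, 2, 4], and counting tight constraints is a standard device in linear programming. It is also well known that the inequalities in (1) define a simplex; see, for instance, the use of the incremental simplex by He and Tawarmalani [8].

The closest argument is that of Yıldız and Vielma [5]. The slacks of block $i$ are their convex multipliers $\lambda_i^j$, and the identity $\sum_j\lambda_i^j=u_{i-1}-u_i$ behind (3) appears in their computation. They use these multipliers as the variables of a second formulation. This requires the validity and local idealness of that formulation, an identity between the two expressions for $x$, a check of the map in both directions, and a transfer of extreme points. The count makes all of these steps unnecessary. We never need the values of the slacks, only whether they vanish, and we evaluate (2a) only at binary $u$, where it collapses.

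Finally, the total unimodularity approach of [3] can also be extended to Claim 2. Each column of the matrix of (2b)–(2d) has at most one $+1$, at most one $-1$ and no other nonzero entries. One can therefore invoke the total unimodularity of such matrices and the theorem of Hoffman and Kruskal [9], and then account for $x$ and $\mu$. That route relies on two integrality theorems and still needs a separate argument for Claim 1. The proof in Section 2 uses neither theorem and derives both claims from the single observation (3).
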